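# EXACT RATES FOR SEPARATING POSITIVE POST NON-LINEAR MIXTURES OF TWO BOUNDED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how accurately 2 bounded sources can be recovered from $n$ independent samples of 2 noiseless post non-linear (PNL) mixtures. The mixing matrix has positive entries, and the nonlinearities range over a large enough smoothness ball, with slopes bounded away from zero. If the joint source density is bounded below on its rectangular support, the minimax error is $n^{-(\beta-1)/(\beta+1)}$ for $\beta$-Hölder nonlinearities ($\beta>1$) and $(\log n)^4/n$ for analytic ones. These rates are reached from the borders of the scatter plot alone. For $\beta\ge3$ and in the analytic case, no method does better, even if it knows the matrix and knows that the sources are independent and uniform. A by-product is a sharp stability bound for the parallelogram theorem of Babaie-Zadeh, Jutten and Nayebi.

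## 1 INTRODUCTION

In Blind Source Separation, unknown signals $s$ must be recovered from an unknown mixture of them. The linear case is well understood [1]. In a PNL mixture [2, 3], each component of $w=As$ also passes through an unknown sensor nonlinearity, and one observes $e_i=f_i(w_i)$.

The scatter plot of two linear mixtures of two bounded sources fills a parallelogram, from which Puntonet et al. [4] read off $A$. Babaie-Zadeh, Jutten and Nayebi [5] carried this idea over to PNL mixtures. Their method rests on the rigidity of the parallelogram: if analytic compensators restore this shape, they have linearized the sensors. They describe the algorithm for positive matrices, and report that it tolerates border errors but needs many samples. Neither effect is quantified. Theis and Gruber [6] extended the identifiability result to more sources, excluding certain degenerate matrices which do not occur here.

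Lyu and Fu [7, 8] later gave finite-sample upper bounds, of order $n^{-1/4}$, for a measure of the remaining nonlinearity. Their models need at least three simplex-valued components, or more sensors than sources. The lower bounds of [9] concern a different model, with auxiliary variables. Estimating the border itself is a classical problem [10, 11, 12]. We know of no lower bound or exact rate for the model of [5].

In this paper, we obtain the exact rates and show that they are set by the two acute corners of the scatter plot. We construct a distortion of the sensors which spoils the outputs in the middle of their range, but moves the borders appreciably only near these corners. We then give a geometric estimator which matches the resulting lower bound.

The construction uses the staircase of horizontal and vertical chords, which goes back to John [13] and is now called the chess billiard [14]. The upper bound uses a quantitative form of the scaling argument in Lemma 1 of [5]. We also use standard tools of polynomial approximation [15] and Le Cam's two-point method [16].

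## 2 PRELIMINARY ISSUES

### 2.1 Normalizing the mixture

Let $A$ be invertible with positive entries. We fix the scale, offset and permutation indeterminacies by taking $s\in Q=[0,1]^2$ and

$$A=\begin{bmatrix}a_1&1-a_1\\ a_2&1-a_2\end{bmatrix},\qquad 0<a_2<a_1<1. \tag{1}$$

Put $c_1=a_2/a_1<1$, $c_2=(1-a_2)/(1-a_1)>1$ and $\lambda=c_1/c_2$. The parallelogram $AQ$ has its acute corners at $(0,0)$ and $(1,1)$. Its sides are the graphs of four affine functions $E_j$ over intervals $I_j$:

| $j$ | $E_j(t)$ | $I_j$ | side of $Q$ |
|---|---|---|---|
| 1 | $c_1t$ | $[0,a_1]$ | $s_2=0$ |
| 2 | $1-c_2(1-t)$ | $[a_1,1]$ | $s_1=1$ |
| 3 | $c_2t$ | $[0,1-a_1]$ | $s_1=0$ |
| 4 | $1-c_1(1-t)$ | $[1-a_1,1]$ | $s_2=1$ |

Sides 1 and 2 form the lower border $L$, and sides 3 and 4 form the upper border $U$.

Fix $M\ge3$. The class $\mathcal F$ consists of the functions $f:\mathbb R\to\mathbb R$ with $|f(0)|\le M$ and $f'\ge1/M$ which satisfy the smoothness bound of the case under study:

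- **Hölder case**, $\beta>1$. With $d=\lceil\beta\rceil-1$, the derivatives $f',\dots,f^{(d)}$ are bounded by $M$, and $f^{(d)}$ is $(\beta-d)$-Hölder with constant $M$.
- **Analytic case.** The function $f$ is holomorphic in $|\mathrm{Im}\,z|<1/M$, with $|f'|\le M$ there.

Inverses and compositions satisfy the same conditions with a larger $M$.

A *model* is a pair $(A,f)$ with $f_1,f_2\in\mathcal F$ and $a_2,\ a_1-a_2,\ 1-a_1\ge1/M$. Its *region* is $f(AQ)$, and its *separator* is $\Psi=A^{-1}\circ f^{-1}$.

Let $P_\alpha$ be the law on $Q$ with density

$$p_\alpha(s)\propto\prod_{j=1,2}\big(s_j(1-s_j)\big)^{\alpha_j-1},\qquad \alpha_1\ge\alpha_2>0,\quad \alpha_1+\alpha_2\ge1. \tag{2}$$

The ordering of the exponents can be arranged by exchanging both the sources and the sensors. Fix $0<\kappa\le1/2$. A source law on $Q$ is *admissible* if it is at least $\kappa P_\alpha$. As in bounded component analysis [17], admissible sources need not be independent.

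### 2.2 Stating the results

From $n$ independent observations, an estimator builds a map $\hat\Psi$, which gives the outputs $y=\hat\Psi(e)$ for a new observation. How small can $y-s$ be? The answer is

$$\delta_n=\begin{cases}n^{-(\beta-1)/(\beta\alpha_1+\alpha_2)}&\text{(Hölder case)},\\[2pt] n^{-1/\alpha_1}(\log n)^{2+2\alpha_2/\alpha_1}&\text{(analytic case)}.\end{cases} \tag{3}$$

The letter $C$ and the signs $\lesssim,\gtrsim,\asymp$ stand for constants which depend only on $\beta,M,\alpha,\kappa$ and, in the lower bounds, on $A$.

**Theorem 1 (main theorem)** *Assume (1) and (2). For all large $n$:*

1. *There is an estimator, depending only on the class of models, such that for every model and every admissible source law,*
$$\mathbb E\sup_{s\in Q}|\hat\Psi(f(As))-s|^2\lesssim\delta_n^2 .$$
2. *Let $A$ be given and let $M\ge M_0(A,\alpha,\beta)$. For every estimator, even one which knows $A$, and for each $j\in\{1,2\}$, there are $f_1,f_2\in\mathcal F$ and an admissible law such that $\mathbb E|y_j-s_j|\gtrsim\delta_n$.*
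3. *If moreover $\alpha_1<2$ and the sources are known to have the independent law $P_\alpha$, then part 2 holds with $\min(\delta_n,n^{-1/2})$ in place of $\delta_n$.*

**Theorem 2** *Suppose the regions of two models $(A,f)$ and $(\hat A,\hat f)$ are within a small Hausdorff distance $\varepsilon$. Then*

$$|\hat A-A|+\max_i\sup_{0\le t\le1}|\hat f_i^{-1}(f_i(t))-t|\ \lesssim\ \begin{cases}\varepsilon^{1-1/\beta}&\text{(Hölder case)},\\ \varepsilon\log^2(1/\varepsilon)&\text{(analytic case)}.\end{cases}$$

*For every $A$ as in (1) and $M$ large enough, both orders are attained, with $\hat A=A$.*

**Remark 1:** For $M$ large enough, the best output signal to noise ratio which can be guaranteed for admissible sources is $20\log_{10}(1/\delta_n)+O(1)$ dB.

**Remark 2:** Let $\alpha_1<2$. Then $\delta_n\lesssim n^{-1/2}$ in the analytic case, and also when $\beta\ge(2+\alpha_2)/(2-\alpha_1)$. In these cases the borders are as good, up to a constant, as full knowledge of the matrix and of the source law.

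**Remark 3:** Separating is strictly harder than finding the borders. For uniform sources, a $\beta$-Hölder border can be located within $(\log n/n)^{\beta/(\beta+1)}$ [10], which is much smaller than $\delta_n$.

**Remark 4:** A sensor error of size $\delta$ can be hidden outside corners of size

$$\rho(\delta)=\delta^{1/(\beta-1)}\ \ \text{(Hölder)},\qquad \rho(\delta)=\log^{-2}(1/\delta)\ \ \text{(analytic)}.$$

There it displaces a sliver of length $\rho$ and width $\delta\rho$, whose probability is of order

$$\nu(\delta)=\delta^{\alpha_1}\rho(\delta)^{\alpha_1+\alpha_2}.$$

The rate (3) solves $n\nu(\delta_n)\asymp1$. The next two sections make this precise.

Throughout, $\delta$ is small. We fix an even real Schwartz function $\zeta$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$, and we put $\zeta_m(t)=m\zeta(mt)$.

## 3 LOWER BOUNDS

### 3.1 Hiding a distortion from the borders

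In this section, $x(t)=\min(t,1-t)$ for $t\in[0,1]$.

**Lemma 1** *There are continuous functions $u_1,u_2$ on $[0,1]$, smooth on $(0,1)$, such that*

$$u_2(E_j(t))=E_j'\,u_1(t)\quad(t\in I_j,\ j=1,\dots,4), \tag{4}$$

*and $|u_i^{(q)}(t)|\le C_q\,x(t)^{1-q}$ for every $q\ge0$. Moreover, $u_2(w_2)=0$ and $|u_1(w_1)|\gtrsim1$ on some disc inside $AQ$.*

*Proof:* The staircase map $S=L^{-1}\circ U$ is a piecewise affine increasing bijection of $[0,1]$, with $S(t)>t$ on $(0,1)$. Near 0 we have $S(t)=t/\lambda$, and near 1 we have $1-S(t)=\lambda(1-t)$.

Let $Z$ be the union of the two-sided orbits of $a_1$ and $1-a_1$. It accumulates only at 0 and 1. Choose a closed interval $J\subset(0,1)\setminus Z$ and a smooth $\varphi\ne0$ supported in $J$. The intervals $J_k=S^k(J)$, $k\in\mathbb Z$, are pairwise disjoint and miss $Z$. Hence $S^k$ and $LS^k$ are affine on $J$. Using their affine extensions, set

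$$u_1=\sum_k (S^k)'\,\varphi\circ(S^k)^{-1},\qquad u_2=\sum_k (LS^k)'\,\varphi\circ(LS^k)^{-1}. \tag{5}$$

Along $L$, the $k$-th bump of $u_1$ and the $k$-th bump of $u_2$ satisfy (4). Along $U$, the $k$-th bump of $u_1$ and the $(k+1)$-th bump of $u_2$ satisfy it, because $US^k=LS^{k+1}$. This proves (4).

The height and width of the $k$-th bumps, and their distance from $\{0,1\}$, are all of order $\lambda^{|k|}$. This gives the derivative bounds.

Finally, take $w_1$ with $\varphi(w_1)\ne0$, and a point $z_0\in Z\cap(w_1,S(w_1))$. Then $(w_1,L(z_0))$ is interior to $AQ$, and $u_2$ vanishes near $L(z_0)$. ∎

### 3.2 Smoothing the distortion

The functions $u_i$ are not differentiable at 0 and 1, so they must be modified there. We do this while keeping sides 1 and 4 almost fixed, since the samples come closest to these sides.

Fix $K\ge1$ such that $\delta^K\le\delta\rho(\delta)$ and $\delta^{K\alpha_2}\le\nu(\delta)$ for small $\delta$. In this section $r=\Lambda\rho(\delta)$, where $\Lambda=1$ in the Hölder case and $\Lambda$ is a large constant in the analytic case.

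**Lemma 2** *If $M$ is large enough, there are $\tilde u_1,\tilde u_2$ such that $\mathrm{id}+\delta\tilde u_i\in\mathcal F$, such that $\sup_{\mathbb R}|\delta\tilde u_i'|\to0$ as $\delta\to0$, and such that*

$$|\tilde u_i'|\lesssim1,\qquad|\tilde u_i-u_i|\lesssim r(1+x/r)^{-2}\qquad\text{on }[0,1], \tag{6}$$

$$|\tilde u_2\circ E_j-c_1\tilde u_1|\lesssim\delta^K\qquad\text{on }I_j,\ \ j=1,4. \tag{7}$$

*Proof:* For a large integer $k_0$, let $\psi_0$ and $\psi_1$ be the sums of the bumps of $u_1$ with $k\le-k_0$ and $k\ge k_0$, respectively. The bumps of $u_2$ with $k\le-k_0$ and $k>k_0$ then sum to $c_1\psi_0\circ E_1^{-1}$ and $c_1\psi_1\circ E_4^{-1}$. Thus each $u_i$ is a sum of two tails and finitely many rescaled copies of $\varphi$. Along sides 1 and 4, tails are paired with tails, and copies with copies.

*Hölder case.* Take $\lambda^{k_0}\asymp r$ and delete the tails. Then (6) holds, and the left side of (7) is zero. We have $|\tilde u_i^{(q)}|\le C_qr^{1-q}$ for $q\ge1$. So all the smoothness bounds of $\delta\tilde u_i$ are $O(\delta r^{1-\beta})=O(1)$.

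*Analytic case.* Keep $k_0$ fixed. Consider first a function $\psi$ supported in a compact interval $I\subset[0,\infty)$, with $|\psi^{(q)}(t)|\le C_qt^{1-q}$. Put $m=r^{-1/2}$ and $W(\theta)=\psi(\theta^2)$, so that $|W^{(q)}(\theta)|\le C_q'|\theta|^{2-q}$.

The function $W*\zeta_m$ is even and entire. It therefore equals $P(\theta^2)$ for an entire function $P$. Since the Fourier transform of $W$ is integrable, $|P(z)|\lesssim e^{2m\sqrt{|z|}}$.

The Taylor polynomials of $W$ at $\theta$, of degrees 1 and 5, approximate $W(\theta+t)$ within $Ct^2$ and $Ct^6\theta^{-4}$, for all real $t$. (For $|t|>|\theta|/2$, bound each term separately.) The moments of $\zeta$ of positive order vanish. Hence $|W*\zeta_m-W|\lesssim m^{-2}(1+m|\theta|)^{-4}$.

Also, $(W*\zeta_m)''$ is bounded and $(W*\zeta_m)'(0)=0$. Therefore, for $t\ge0$,

$$|P(t)-\psi(t)|\lesssim r(1+t/r)^{-2},\qquad|P'(t)|\lesssim1. \tag{8}$$

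Next we localize $P$. Take a small constant $\eta>0$ and put $\Gamma=K\eta^{-2}\log(1/\delta)$. Let $I^\eta$ be the $\eta$-neighborhood of $I$, and let $\chi$ be the convolution of its indicator with $\sqrt{\Gamma/\pi}\,e^{-\Gamma t^2}$. Then $|\chi'|\lesssim\sqrt\Gamma$ on $\mathbb R$. On $I$ we have $1-\chi\le\delta^K$ and $|\chi'|\lesssim\sqrt\Gamma\,\delta^K$.

Since $\sqrt\Gamma\,r\to0$ and $\delta^K\lesssim r^3$, the function $\tilde\psi=\chi P$ also satisfies (8). It is $O(\delta^K)$ at the points $t\ge0$ outside $I^{2\eta}$. For $|t'|\le1$, using $\Gamma\ge m$,

$$|\tilde\psi(t+it')|\lesssim\exp\!\big(2m\sqrt{|t|+1}+\Gamma t'^2-\Gamma\,\mathrm{dist}(t,I^\eta)^2\big)\le\exp(Cm+\Gamma t'^2).$$

As $m=\Lambda^{-1/2}\log(1/\delta)$, this is at most $\delta^{-1/2}$ in a fixed strip when $\Lambda$ is large.

Apply this construction to $\psi_0$, to $\psi_1$ after reflection, and to $\varphi$ after a translation which makes its support, and all its arguments arising from $t\in[0,1]$, at least 1. Build $\tilde u_i$ from $\tilde\psi_0,\tilde\psi_1,\tilde\varphi$ by the same finite formulas as $u_i$. Then (6) follows from (8).

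In (7), the terms paired along side $j$ cancel exactly. Every other term is evaluated at a fixed positive distance from its original support, so it is $O(\delta^K)$ if $\eta$ is small.

Finally, Cauchy's estimate gives $\delta\tilde u_i'=O(\delta^{1/2})$ in a fixed strip. Hence $\mathrm{id}+\delta\tilde u_i\in\mathcal F$ for large $M$. ∎

### 3.3 Comparing the two mixtures

We compare the sensors $f=\mathrm{id}$ and $f=\mathrm{id}+\delta\tilde u$, with the same matrix $A$. The vector $z=A^{-1}e$ equals $s$ in the first model. In the second it equals

$$\Phi(s)=s+v(s),\qquad v(s)=\delta A^{-1}\tilde u(As).$$

For small $\delta$, we have $\|Dv\|\le1/2$ on $\mathbb R^2$. So $\Phi_t=\mathrm{id}+tv$ is a diffeomorphism of the plane for $0\le t\le1$. Let $P'$ be the image of $P_\alpha$ under $\Phi$.

**Lemma 3**

1. *The sets $Q$ and $\Phi(Q)$ are within Hausdorff distance $C\delta r$.*
2. *$P_\alpha(Q\setminus\Phi(Q))+P'(\Phi(Q)\setminus Q)\lesssim\nu(\delta)$.*
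3. *If $\alpha_1<2$, then $\int\sqrt{dP_\alpha\,dP'}\ge1-C(\delta^2+\nu(\delta))$.*

*Proof:* Let $X(s)$ be the distance from $s$ to $\{(0,0),(1,1)\}$, and put

$$\omega_j=\min(s_j,1-s_j),\qquad b_1=\delta r(1+X/r)^{-2},\qquad b_2=\delta^K .$$

Since $A$ has positive entries, $x(w_i)\asymp X(s)$ on $Q$.

By (1), $v_1$ is a fixed multiple of $\delta(\tilde u_2-c_2\tilde u_1)$, and $v_2$ is a fixed multiple of $\delta(\tilde u_2-c_1\tilde u_1)$. So (4), (6) and (7) give $|v_j|\lesssim b_j$ on the two sides where $\omega_j=0$. Both $v$ and $b_j$ are $C\delta$-Lipschitz on $Q$. Hence, for some constant $H\ge1$,

$$|v_j|\le\tfrac H4(\delta\omega_j+b_j)\quad\text{on }Q. \tag{9}$$

Moreover $|v|\lesssim\delta(X+r)$ on $Q$, so that $b_j(\Phi_t(s))\ge b_j(s)/2$.

Define

$$G=\{s\in Q:\omega_j\ge Hb_j,\ j=1,2\},\qquad G'=\{s\in Q:\omega_j\ge4Hb_j,\ j=1,2\}.$$

We claim that

$$G'\subset\Phi(G)\subset Q. \tag{10}$$

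On $G$, (9) gives $|v_j|\le\omega_j/2$, which proves the second inclusion. If $s\in\partial G$, then $\omega_j(s)=Hb_j(s)$ for some $j$, so $\omega_j\le3Hb_j$ at $\Phi_t(s)$. Thus $\Phi_t(\partial G)$ misses $G'$. For $z\in G'$, the path $t\mapsto\Phi_t^{-1}(z)$ starts in $G$ and never meets $\partial G$. This proves the first inclusion. Part 1 follows from (9) and (10).

For any fixed $q>\alpha_1$, we have

$$\int\min(1,b_j/\omega_j)^q\,dP_\alpha\lesssim\nu(\delta),\qquad j=1,2. \tag{11}$$

For $j=2$, the integral is $O(\delta^{K\alpha_2})$. For $j=1$, use $X\ge\omega_2$ and integrate first in $s_1$. This leaves a constant times

$$(\delta r)^{\alpha_1}\int_0^\infty(1+t/r)^{-2\alpha_1}t^{\alpha_2-1}\,dt\asymp\nu(\delta).$$

In particular $P_\alpha(Q\setminus G')\lesssim\nu(\delta)$, and part 2 follows from (10).

For part 3, let $R=(p_\alpha\circ\Phi)\det D\Phi/p_\alpha$. A change of variables gives

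$$2\int\sqrt{dP_\alpha\,dP'}\ \ge\ 2\int_G\sqrt R\,dP_\alpha=P_\alpha(G)+P_\alpha(\Phi(G))-\int_G(\sqrt R-1)^2dP_\alpha .$$

On $G$, (9) gives $|\sqrt R-1|\lesssim\delta+b_1/\omega_1+b_2/\omega_2$. We conclude by (10), and by (11) with $q=2$. ∎

*Proof of Theorem 1, parts 2 and 3:* Both entries of the first column of $A^{-1}$ are nonzero. By Lemma 1 and (6), $|v_1|,|v_2|\gtrsim\delta$ on a fixed disc inside $Q$. On a smaller disc $B$, the two correct outputs $z_j$ and $\Phi^{-1}(z)_j$ therefore differ by at least $\delta/C$.

Suppose that the law of $z$ has a density bounded below on $B$ in both models. Then, for any map $\hat\Psi$, the two mean absolute errors add up to at least $\delta/C$. Suppose also that the laws of the $n$ observations are within $1/2$ in total variation. Integrating against their common part shows that one of the two expected errors is $\gtrsim\delta$.

For part 2, let $\bar P=(P_\alpha+P')/2$. Give $z$ the law $\bar P(\cdot\mid Q)$ in the first model, and $\bar P(\cdot\mid\Phi(Q))$ in the second. Both source laws are carried by $Q$ and are at least $P_\alpha/2$, so they are admissible. By Lemma 3, the total variation for $n$ observations is at most $Cn\nu(\delta)$. Take for $\delta$ a small multiple of $\delta_n$.

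For part 3, use $P_\alpha$ and $P'$. The affinity for $n$ observations is at least $1-Cn(\delta^2+\nu(\delta))$, and an affinity $a$ gives a total variation of at most $\sqrt{1-a^2}$. Take for $\delta$ a small multiple of $\min(\delta_n,n^{-1/2})$. ∎

*Proof of sharpness in Theorem 2:* The two regions are within $\varepsilon=C\delta\rho(\delta)$ of each other, while the sensors differ by $\gtrsim\delta$. Solving for $\delta$ gives the two stated orders. ∎

## 4 SEPARATING ALGORITHM

### 4.1 Fitting the borders

The estimator looks for a model whose region contains all the observations and is filled by them up to its borders. The tolerance is smallest at the corners.

In this section $r=\rho(\delta)/\Lambda$. In the Hölder case, $\Lambda=1$ and $\gamma=1/(\beta+1)$. In the analytic case, $\Lambda$ is a large constant fixed below, and $\gamma=1/2$. Put

$$\ell(x)=r(1+x/r)^{\gamma},\qquad\tau(x)=\delta r(1+x/r)^{1-\gamma}. \tag{12}$$

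Both functions increase with $\delta$. We have $\tau=\ell^\beta$ in the Hölder case and $\tau=\delta\ell$ in the analytic case. For bounded $x$, we have $\tau\lesssim\delta$, and both $\ell$ and $\tau/\ell$ tend uniformly to 0 with $\delta$.

A model **$\delta$-fits** a compact set $\mathcal E$ if:

- $\Psi(\mathcal E)\subset Q$;
- for each side of $Q$ and each point of it, at distance $x$ from the nearer end, some element of $\Psi(\mathcal E)$ lies within $\ell(x)$ of that point and within $\tau(x)$ of that side.

Let $\delta_0$ be a small constant, for which Lemma 5 below applies. The estimator takes the smallest $\delta\in\{2^{-i}\delta_0:0\le i\le n\}$ for which some model $\delta$-fits the observations, and returns the separator of such a model. If there is none, it uses a fixed model. Fitting is a closed condition on a compact set of models, so the choice can be made measurably.

### 4.2 Compensating for the nonlinearities

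In this subsection, constants depend only on the class of models. We first need an interpolation lemma.

**Lemma 4** *Let $I$ be an interval with length in $[1/C_0,C_0]$, and let $x(t)$ be the distance from $t$ to its ends. Let $D$ satisfy the Hölder or analytic bound of Section 2.1, with $C_0$ in place of $M$. Suppose that for each $t\in I$ there is $t'\in I$ with*

$$|t'-t|\le C_0\ell(x(t)),\qquad|D(t')|\le C_0\tau(x(t)). \tag{13}$$

*In the analytic case, let $\Lambda$ be large in terms of $C_0$. Then, for small $\delta$ and with constants depending on $C_0$, we have $|D(t)|\lesssim\tau(x(t))$ on $I$, and*

$$|D^{(q)}(t)|/q!\lesssim\delta r(2r)^{-q}\qquad\text{if }t\in I,\ x(t)\le C_0r. \tag{14}$$

*Here $q\le d$ in the Hölder case. In the analytic case, (14) is uniform in all $q\ge0$.*

*Proof: Hölder case.* Fix $t$ and write $\ell=\ell(x(t))$. Take $d+1$ points with spacing $H\ell$, starting at $t$ and heading towards the midpoint of $I$. Since $\ell\le x(t)+r$, the value of $\ell(x(\cdot))$ at these points is at most $(1+dH)^\gamma\ell$.

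As $\gamma<1$, we can choose the constant $H$ so that (13) moves each point by at most $H\ell/4$. We get $d+1$ nodes, at least $H\ell/2$ apart and within $C\ell$ of $t$, where $D=O(\ell^\beta)$. The Taylor polynomial of $D$ at $t$, of degree $d$, is also $O(\ell^\beta)$ at these nodes. Lagrange interpolation gives $|D^{(q)}(t)|\lesssim\ell^{\beta-q}$ for $q\le d$, which contains both claims.

*Analytic case.* By Bernstein's theorem [15], if a function is bounded and holomorphic inside an ellipse with foci at the ends of $I$, its Chebyshev series converges geometrically on every smaller confocal ellipse. Hence there is a polynomial $P$ of degree at most $m\asymp\log(1/\delta)$ with $|D-P|\le\delta^2$ on a fixed complex neighborhood of $I$.

Parametrize $I$ affinely by $\cos\theta$, so that $x\asymp\sin^2\theta$. Then $P$ becomes a trigonometric polynomial $T$ of degree at most $m$. Put $V(\theta)=1+m|\sin\theta|$ and $N=\max|T|/V$.

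We have $T=T*\zeta_m$ and $V(\theta-t)\le V(\theta)(1+m|t|)$. Differentiating the kernel and iterating gives

$$|T^{(q)}|\le(Cm)^qNV. \tag{15}$$

On $[0,\pi]$, $|\cos\theta-\cos\theta'|\gtrsim|\theta-\theta'|(\sin\theta+|\theta-\theta'|)$. So (13) gives, for every $\theta$, a point $\theta'$ with

$$|\theta'-\theta|\le C\sqrt r,\qquad|T(\theta')|\le C\sqrt\Lambda\,\delta r\,V(\theta).$$

Since $m\sqrt r\le C/\sqrt\Lambda$, (15) yields

$$N\le C\sqrt\Lambda\,\delta r+CN/\sqrt\Lambda,$$

where $C$ does not depend on $\Lambda$. Fix $\Lambda\ge4C^2$. Then $N\lesssim\delta r$, which gives $|D|\lesssim\tau$ on $I$.

Expanding $T$ at $0$ and $\pi$ and using (15), we also get $|T|\lesssim\delta r$ for complex $\theta$ within $O(\sqrt r)$ of these points. Thus $|D|\lesssim\delta r$ on the discs of radius $(C_0+2)r$ around the ends of $I$. Cauchy's estimate gives (14). ∎

**Lemma 5** *Suppose $(A,f)$ and $(\hat A,\hat f)$ both $\delta$-fit the same set $\mathcal E$, with $\delta\le\delta_0$. Let $h_i=\hat f_i^{-1}\circ f_i$. Then $|h_i(t)-t|\lesssim\delta$ on $[0,1]$, and $|\hat A-A|\lesssim\delta$. Moreover, $h$ sends each corner of $AQ$ to within $C\delta r$ of the corresponding corner of $\hat AQ$.*

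*Proof:* We call the points of $f^{-1}(\mathcal E)$ the data. Hats denote the quantities of the second model. Put

$$D_j=\hat E_j\circ h_1-h_2\circ E_j,\qquad I_j^*=h_1^{-1}(\hat I_j).$$

Each data point $w$ satisfies $w\in AQ$ and $h(w)\in\hat AQ$, and both sets are convex. For the lower sides $j=1,2$, the definition of a fit then gives two facts.

- **(a)** Let $t\in I_j$ be at distance $x$ from the ends of $I_j$. Some data abscissa $t'$ within $C\ell(x)$ of $t$ has $D_j(t')\le C\tau(x)$.
- **(b)** Let $t\in I_j^*$ be at distance $x$ from the ends of $I_j^*$. Some data abscissa $t'$ within $C\ell(x)$ of $t$ has
$$D_j(t')\ge\frac{(L-E_j)(t')}{C}-C\tau(x)\ge-C\tau(x).$$

The upper sides are symmetric. The constants in these facts, in Step 1, and in the verification of (13) in Step 2 do not depend on $\Lambda$.

*Step 1: the ends of $I_j$ and $I_j^*$ agree within $Cr$.* The smallest data abscissa is within $Cr$ of the left ends of both $I_1$ and $I_1^*$. The largest one plays the same role on the right.

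It remains to treat an obtuse corner, say the lower one. Let $a_1+\Delta$ be the right end of $I_1^*$. Exchanging the models if necessary, assume $\Delta\ge0$.

Suppose $\Delta\ge C_1r$, with $C_1$ large. Put $\eta=\min(\Delta,\eta_0)$, with $\eta_0$ a small constant. Then, for small $\delta$, we have $C\ell(2\Delta)\le\eta/4$ and $\tau(2\Delta)=o(\eta)$.

Apply (b) at $a_1\pm\eta$ and (a) at $a_1$. We get points $t_\pm$ and $t_0$, within $\eta/4$ of these three, such that

$$D_1(t_-)\ge-o(\eta),\qquad D_1(t_0)\le o(\eta),\qquad D_1(t_+)\ge\eta/C .$$

So $D_1'\le o(1)$ at one point, and $D_1'\ge1/C$ at another point within $3\eta_0$ of it. For small $\eta_0$, this contradicts the uniform continuity of $D_1'$. Hence $\Delta<C_1r$.

*Step 2: the borders agree.* Extend $I_j$ by $C_2r$ at each end, to get an interval $I$. Given $t\in I$, apply (a) and (b) at the nearest points of $I_j$ and $I_j^*$. The two abscissas obtained lie in $I$ if $C_2$ is large, because $C\ell(x)\le x+C'r$. The intermediate value theorem gives a point between them which satisfies (13).

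Lemma 4 therefore applies to every $D_j$, and this fixes $\Lambda$. In particular, at a corner of $AQ$, the two functions $D_j$ which meet there are $O(\delta r)$. The image of the corner is thus within $C\delta r$ of two transversal lines $\hat E_j$. This proves the statement on the corners.

By (14), $D_1'(0)$ and $D_3'(0)$ are $O(\delta)$. With $\mu=h_2'(0)/h_1'(0)$, this means

$$\hat c_i=\mu c_i+O(\delta),\qquad\hat\lambda=\lambda+O(\delta). \tag{16}$$

*Step 3: $h_1$ is almost linear on a fixed interval.* Since $E_3(\lambda t)=E_1(t)$,

$$Y(t):=h_1(\lambda t)-\hat\lambda h_1(t)=\frac{D_3(\lambda t)-D_1(t)}{\hat c_2}. \tag{17}$$

Hence $|Y(t)|\lesssim\tau(t)$ on $[0,1/M]$, and $Y$ satisfies (14) at 0.

Now $Y^{(q)}(0)=(\lambda^q-\hat\lambda)h_1^{(q)}(0)$, and $|\lambda^q-\hat\lambda|\gtrsim1$ for $q\ne1$. So the Taylor coefficients of $h_1$ at 0, except the linear one, also satisfy (14). In the Hölder case, the Taylor remainder on $[0,r]$ is $O(r^\beta)=O(\delta r)$. In both cases we get

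$$h_1(t)=h_1'(0)\,t+O(\delta r),\qquad0\le t\le r. \tag{18}$$

Let $k$ be the least integer with $\lambda^k\le r$. Since $k\delta\to0$, (16) gives $\hat\lambda^i\asymp\lambda^i$ for $i\le k$. Iterating (17),

$$h_1(t)=\hat\lambda^{-k}h_1(\lambda^kt)-\sum_{i<k}\hat\lambda^{-i-1}Y(\lambda^it).$$

On $[0,1/M]$, the sum is at most $C\delta\sum_{i<k}(r/\lambda^i)^\gamma\lesssim\delta$. By (18), it follows that $h_1(t)=\sigma t+O(\delta)$ on $[0,1/M]$, where $\sigma=h_1'(0)(\lambda/\hat\lambda)^k$.

The same argument at the corner $(1,1)$ shows that $h_1$ is within $C\delta$ of an affine function on $[1-1/M,1]$.

*Step 4: climbing the staircase.* Put $R_1(t)=h_1(t)-\sigma t$ and $R_2(t)=h_2(t)-\mu\sigma t$. By (16) and $|D_j|\lesssim\delta$, the function $R_2\circ E_j-\mu E_j'R_1$ is constant on $I_j$ up to $O(\delta)$.

Hence, if $R_1$ has oscillation $O(\delta)$ on $[0,t]$, then so does $R_2$ on $[0,U(t)]$, and then so does $R_1$ on $[0,S(t)]$. Since $S(t)-t\gtrsim\min(t,1-t)$, a bounded number of such steps leads from $1/M$ beyond $1-1/(2M)$.

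The two affine approximations of $h_1$ now overlap on an interval of length at least $1/(2M)$. So $h_1(t)=\sigma t+O(\delta)$ on all of $[0,1]$, and $R_2$ has oscillation $O(\delta)$ on $[0,1]$.

The acute corners give $h_i(0)=O(\delta)$ and $h_i(1)=1+O(\delta)$. Therefore $h_i=\mathrm{id}+O(\delta)$. The lower obtuse corner then gives $\hat a_i=a_i+O(\delta)$. ∎

*Proof of the upper bound in Theorem 2:* Both separators are bi-Lipschitz. Let $\Psi(e)\in Q$ be at distance at least $C_3\varepsilon$ from $\partial Q$. Then a disc of radius $C_3\varepsilon/C$ around $\hat\Psi(e)$ lies within $C\varepsilon$ of $Q$. For large $C_3$, convexity forces $\hat\Psi(e)\in Q$.

The same holds with the models exchanged. So both models $\delta$-fit the intersection of their regions when $\delta r=C_3\varepsilon$, and Lemma 5 applies. ∎

### 4.3 Counting the samples

*Proof of Theorem 1, part 1:* We bound the probability that the true model fails to $\delta$-fit the observations.

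Starting from each end of each side of $Q$, form the blocks $2^k\le1+x/r<2^{k+1}$, $k\ge0$. Cut block $k$ into at most $2^{k+2}$ intervals, with lengths between $r2^{k\gamma}/4$ and $r2^{k\gamma}/2$. Keep the intervals which meet that half of the side. On each of them, erect a rectangle inside $Q$, of depth $\delta r2^{k(1-\gamma)}$. If every rectangle contains a source sample, the true model $\delta$-fits.

Consider a side on which $s_j$ is constant, and let $i$ be the other index. Up to a constant, the probability of a rectangle is at least

$$\big(\delta r2^{k(1-\gamma)}\big)^{\alpha_j}\times\begin{cases}(r2^{k\gamma})^{\alpha_i},&\alpha_i\ge1,\\ r2^{k\gamma}(r2^k)^{\alpha_i-1},&\alpha_i<1.\end{cases}$$

In the second case, the exponent of $2^k$ is $(1-\gamma)(\alpha_1+\alpha_2-1)+\gamma\alpha_i$. By (2), in both cases the probability is $\gtrsim\nu(\delta)2^{k\gamma\alpha_2}$. When $n\nu(\delta)\gtrsim1$, the failure probability is therefore at most

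$$C\sum_k2^k\exp\!\big(-n\nu(\delta)2^{k\gamma\alpha_2}/C\big)\le C'\exp\!\big(-n\nu(\delta)/C'\big). \tag{19}$$

Suppose the true model fits at a grid value $\delta$. The selected model fits at a value no larger, and hence at $\delta$ too. Since $\hat\Psi(f(As))=\hat A^{-1}h(As)$, Lemma 5 bounds the uniform error by $C\delta$.

The error is always bounded by a constant, and $n\nu(2^i\delta_n)\gtrsim2^{i\alpha_1}$ as long as $2^i\delta_n\le\delta_0$. So, for every $i\ge0$, the error exceeds $C2^i\delta_n$ with probability at most $C\exp(-2^{i\alpha_1}/C)$. Summing over $i$ completes the proof. ∎

## 5 EXAMPLES

In this section, $M$ is large enough for the lower bounds to apply.

**A sine and a triangle.** The experiment of [5] mixes these two waveforms with a positive matrix, and uses the sensors $\tanh(x)+0.1x$ and $\tanh(2x)+0.1x$. After normalization, these sensors belong to our analytic class. If the waveforms are sampled at independent uniform phases, their law is $P_\alpha$ with $\alpha=(1,1/2)$.

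By Theorem 1, the minimax error over the analytic class is then of order $(\log n)^3/n$, whether or not the matrix and the source law are known. Over the Hölder class with $\beta\ge5/2$, it is of order $n^{-(2\beta-2)/(2\beta+1)}$.

**Two uniform sources.** Here $\alpha=(1,1)$, and the threshold of Remark 2 is $\beta=3$. This threshold cannot be lowered.

**Proposition 1** *In the Hölder case, let the sources be known to be independent and uniform, with $A$ unknown. The minimax value of $\mathbb E|y_j-s_j|$ has order $n^{-1/2}$ for $1<\beta\le3$, and $n^{-(\beta-1)/(\beta+1)}$ for $\beta\ge3$.*

*Proof:* By Theorem 1, we only need an estimator with error $O(n^{-1/2})$.

By Lemma 5 and (19), the point $\hat e^*=\hat f(\hat a_1,\hat a_2)$ estimates the corner $f(a_1,a_2)$ with mean error $O(\delta_n\rho(\delta_n))=O(n^{-\beta/(\beta+1)})$. This is $O(n^{-1/2})$.

Let $F_a$ be the distribution function of $as_1+(1-a)s_2$, and put $\xi(a)=F_a(a)$. Then $\xi(a)=a/(2-2a)$ for $a\le1/2$, and $\xi(1-a)=1-\xi(a)$. Hence $\xi$ is a bijection of $[0,1]$ with $\xi'\ge1/2$.

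Let $\hat F_i$ be the empirical distribution function of $e_i$, and let $\epsilon_i$ be its uniform error. By [18], $\mathbb E\epsilon_i\lesssim n^{-1/2}$. The true distribution function is Lipschitz, so $\tilde a_i=\xi^{-1}(\hat F_i(\hat e_i^*))$ estimates $a_i$ with mean error $O(n^{-1/2})$. Project $(\tilde a_1,\tilde a_2)$ onto the convex set of allowed parameters, and output

$$y=\tilde A^{-1}\tilde w,\qquad\tilde w_i=F_{\tilde a_i}^{-1}(\hat F_i(e_i)).$$

Since $|s_1-s_2|\le1$, we have $|F_a^{-1}-F_{a'}^{-1}|\le|a-a'|$. The variable $F_{a_i}(w_i)$ is uniform, and $F_{a_i}^{-1}$ increases from 0 to 1. So changing its argument by at most $\epsilon_i$ costs at most $2\epsilon_i$ on average. Hence $\mathbb E|\tilde w_i-w_i|\lesssim n^{-1/2}$, and the same bound holds for $y-s$. ∎

## 6 CONCLUSION

In this paper, we found the minimax accuracy of PNL separation for two bounded sources, a positive mixing matrix, and Hölder or analytic sensors. The information is limited by the two acute corners of the scatter plot. They cost one derivative in the Hölder case, and amplify border errors by $\log^2(1/\varepsilon)$ in the analytic case. For uniform sources, a method based on the borders alone is optimal among all methods when the sensors are analytic or $\beta\ge3$.

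The lower bounds apply to every algorithm, including that of [5]. The matching estimator is defined by a search over models. We have not shown that it can be computed efficiently, or that the iteration of [5] attains the same rate. Matrices whose four entries have a negative product are not covered.
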